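# Size and Conservatism of Semidefinite Formulations for Sparse Sum-of-Squares Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chordal decomposition replaces a sum-of-squares (SOS) constraint on a sparse $r\times r$ polynomial matrix by a conservative constraint whose size is linear, rather than quadratic, in $r$. We bound the savings that *any* semidefinite formulation can achieve at a given level of conservatism, for quadratic entries in $n$ variables. A formulation is fixed in advance for the sparsity pattern, may use arbitrary blocks and auxiliary variables, and accepts only positive semidefinite matrices. It is $\varepsilon$-accurate if it accepts every SOS matrix after a diagonal perturbation of relative size $\varepsilon$, measured against each diagonal entry plus the diagonal mean.

For the arrow pattern, every $\gamma\in(0,1)$ and large $r$, a constant accuracy $\varepsilon(\gamma)$ forces size $r^{2-\gamma}$ for some $n\le r^\gamma$. The dense Gram formulation is then nearly optimal. For small $\varepsilon$, $n\ge\varepsilon^{-7}$ and $n^{1/\sqrt\varepsilon}\le r\le e^n$, the smallest size for this pattern is $r\,n^{\Theta(1/\sqrt\varepsilon)}$, and a clique-based hierarchy attains it. For every pattern of radius at most $4\log_2r$, accuracy of order $1/\log^2r$ in $O(\log r)$ variables forces size $r^2/\mathrm{polylog}(r)$. The proofs extract an approximate clique decomposition from any sufficiently small formulation.

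## I. Introduction

A positive semidefinite (PSD) matrix with a chordal sparsity pattern is a sum of PSD matrices supported on the cliques of the pattern [1]. This fails for polynomial entries. Take

$$
P(x)=\begin{bmatrix}1&1&x\\1&1+x^2&0\\x&0&1+x^2\end{bmatrix}
=\begin{bmatrix}1&0\\1&x\\x&-1\end{bmatrix}\begin{bmatrix}1&1&x\\0&x&-1\end{bmatrix}. \tag{1}
$$

A decomposition along the cliques $\{1,2\}$ and $\{1,3\}$ must split the corner entry as $h+(1-h)$, with $h\ge 1/(1+x^2)$ and $1-h\ge x^2/(1+x^2)$. Hence $h=1/(1+x^2)$, which is not a polynomial.

Zheng, Fantuzzi and Papachristodoulou [2] characterized the SOS matrices that do decompose, and proposed optimizing over this smaller cone. On arrow matrices they observed very large savings and little conservatism. Zheng and Fantuzzi [3] gave counterexamples similar to (1) and built convergent clique-based hierarchies; see also [4], [5]. These works leave open whether some other formulation could keep the savings while giving up almost nothing.

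We show that in the worst case none can. The *size* of a formulation is the number of entries in its PSD blocks, so the exact Gram formulation of a quadratic SOS matrix has size $r^2(n+1)^2$. Accuracy is measured relative to the diagonal entries (Definition 2). Our main result, Theorem 3, implies that for small $\varepsilon$ every $\varepsilon$-accurate formulation satisfies

$$
\text{size}\ \ge\ \frac{r\,\min\{r,\sqrt W\}}{(n\ln r/\varepsilon)^{C}} \tag{2}
$$

in each of two cases, where $c$ and $C$ are absolute constants:

- $W=(c/(n\sqrt\varepsilon))^n$, when $n$ and the radius of the pattern are at most $c/\sqrt\varepsilon$;
- $W=n^{c/\sqrt\varepsilon}$, for the arrow pattern with $n\ge\varepsilon^{-7}$.

When $W\ge r^2$, the dense formulation is optimal up to a polynomial in $n$, $1/\varepsilon$ and $\ln r$. For larger $r$, we identify ranges in which clique-based formulations are nearly optimal.

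Earlier lower bounds concern other settings. Fawzi [6] and Averkov [7] bound the block order of *exact* formulations of PSD and SOS cones. Fawzi and Parrilo [8] and Song and Parrilo [9] bound the number of *small* blocks needed for the cut polytope and for approximations of the dense PSD cone. The bounds of [10] grow with the treewidth. Our patterns can be trees, our formulations are approximate, and their blocks are unrestricted. Moreover, one block of order $r(n+1)$ is exact here, so a superlinear bound must distinguish one large block from many small ones.

Our method is closest to that of Chan, Lee, Raghavendra and Steurer [11] and Lee, Raghavendra and Steurer [12], who hide a small instance among many coordinates. The main new step is Theorem 2. It shows that a block of order $k$ can respond to only about $k$ rows and $k^2$ pairs of rows, and it converts this count into a low-rank approximation of the function $h$ above.

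Section II fixes the definitions. Section III proves the lower and upper bounds, and Section IV draws their consequences for SOS programs. Section V discusses the limits of the results.

## II. Preliminaries on sparse SOS matrices

### A. Graphs and polynomial matrices

Let $\mathcal G$ be a connected graph on $r\ge3$ vertices. A symmetric matrix has *pattern* $\mathcal G$ if its off-diagonal entries vanish outside the edges of $\mathcal G$. The *radius* of $\mathcal G$ is the least depth of a rooted spanning tree. The *arrow* pattern is the star. A graph is *chordal* if it has no induced cycle of length four or more; it then has at most $r$ maximal cliques.

**Theorem 1** ([1]). *A real matrix with a chordal pattern is PSD if and only if it is a sum of PSD matrices supported on the maximal cliques.*

Unless stated otherwise, the entries $p_{ij}$ of $P(x)$ are polynomials of degree at most two in $x\in\mathbb R^n$. We call $P$ PSD if $P(x)\succeq0$ for all $x$. We call it SOS if $y^{\mathsf T}P(x)y$ is a sum of squares of polynomials that are linear in $y$. Equivalently, $P$ has a PSD Gram matrix of order $r(n+1)$ [13]. Put

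$$
\|p\|=\sup_x\frac{|p(x)|}{1+|x|^2},\qquad \bar p=\frac1r\sum_{k=1}^r\|p_{kk}\|.
$$

### B. Formulations

**Definition 1.** A *formulation* with block orders $k_1,\dots,k_m$ is a cone

$$
\mathcal K=\{\mathcal P(v):\ \mathcal L_1(v)\succeq0,\dots,\mathcal L_m(v)\succeq0\}
$$

that consists of PSD polynomial matrices with pattern $\mathcal G$. Here $v$ ranges over any finite-dimensional space, the maps $\mathcal P,\mathcal L_l$ are linear, and $\mathcal L_l(v)$ is symmetric of order $k_l$. The *size* is $\sum_lk_l^2$. The *work* is $\sum_lk_l^3$, the usual cost of diagonalizing all blocks.

Auxiliary variables and linear equations cost nothing in this model. The members of $\mathcal K$ need not be SOS.

**Definition 2.** A formulation is *$\varepsilon$-accurate* if, for every SOS matrix $P$ with pattern $\mathcal G$, there are quadratic polynomials $d_1,\dots,d_r$ such that

$$
P+\operatorname{diag}(d_1,\dots,d_r)\in\mathcal K,\qquad \|d_k\|\le\varepsilon\,(\|p_{kk}\|+\bar p).
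$$

This allows both scaling the diagonal by $1+\varepsilon$ and adding $\varepsilon\bar pI$. Our lower bounds therefore cover both notions of conservatism.

**Lemma 1** ([14]). *For each $P\in\mathcal K$ and each linear functional $\phi$ that is nonnegative on $\mathcal K$, there are PSD matrices $A_l(P)$ and $B_l(\phi)$ of order $k_l$ with $\phi(P)=\sum_l\operatorname{tr}(A_l(P)B_l(\phi))$.*

*Proof.* Take $A_l(P)=\mathcal L_l(v)$ for a feasible $v$ representing $P$. Restrict to the span of the smallest face of the product of PSD cones that contains all feasible tuples $(\mathcal L_l(v))_l$. This face is a product of PSD cones, and the system is strictly feasible in it. Conic duality then gives the $B_l(\phi)$. ∎

### C. Four inequalities

*Matrix Hoeffding* [15, Thm. 1.3]. Let $X_i$ be independent symmetric random matrices of order $k$, with $\mathbb EX_i=0$ and $X_i^2\preceq D_i$ for fixed matrices $D_i$. If $\|\sum D_i\|\le\sigma^2$, then $\lambda_{\max}(\sum X_i)\le\sigma\sqrt{8L}$ except with probability $ke^{-L}$.

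*Large sieve* [16]. If the reals $\theta_j$ are $\delta$-separated modulo 1, then the matrix $(e^{2\pi\mathrm i\theta_jk})$, with columns $k=1,\dots,M$, has squared spectral norm at most $M+1/\delta$.

*Markov's inequality.* If a polynomial of degree at most $D$ maps $[0,1]$ into an interval of length $\ell$, then its derivative is bounded by $\ell D^2$ on $[0,1]$.

*Rank bound.* Let $\mathcal A,\mathcal U$ be finite probability spaces. For a function $\kappa$ on $\mathcal A\times\mathcal U$, let $\|\kappa\|_{\rm op}$ be the norm of the operator $L^2(\mathcal U)\to L^2(\mathcal A)$ with kernel $\kappa$. This norm is multiplicative under tensor products. If $|h|\le2$, then

$$
|\mathbb E\,\kappa h|\le2\,\|\kappa\|_{\rm op}\sqrt{\operatorname{rank}h}, \tag{3}
$$

because the trace norm of $h$ is at most $\sqrt{\operatorname{rank}h}$ times its $L^2$ norm.

## III. The size of accurate formulations

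### A. Small factorizations split

Let $\mathcal A$ be a finite set and $u$ a random element of a finite set $\mathcal U$. Let $b,b'$ be uniform words of length $s$ over $q\ge2$ letters, with $u,b,b'$ independent. One letter is denoted by $0$. For $a\in\mathcal A$ and $1\le i,j\le s$, consider

$$
S(a,i,j;u,b,b')=\sum_{l=1}^m\operatorname{tr}\big(A_l(a,i,j)\,B_l(u,b,b')\big), \tag{4}
$$

with $A_l,B_l$ PSD of order $k_l$. For letters $\beta,\beta'$, define a function of $(a,u)$ by

$$
S_{ij}(\beta,\beta')=\mathbb E[\,S\mid u,\ b_i=\beta,\ b'_j=\beta'\,].
$$

In the application, $i$ and $j$ select the rows that carry a copy of (1), and the words describe a test vector.

**Theorem 2 (Splitting).** *Let $0<\varepsilon\le1$ and $V>0$, and put*

$$
\tau=\frac{\varepsilon^2}{16q},\qquad L=\ln\frac{6s^5q^3}{\tau},\qquad H=\frac{128q^2L}{\tau^2}.
$$

*Suppose that $S\le1/\varepsilon$ and*

$$
\sum_lk_l^2\le\frac{s^2}{4H^2},\qquad \sum_lk_l\min\{k_l^2,V\}<\frac{sV}{2H}. \tag{5}
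$$

*Then there are indices $i,j$ and nonnegative functions $h,e$ on $\mathcal A\times\mathcal U$ such that $\operatorname{rank}h<V$, $\mathbb E_u\,e(a,u)\le\varepsilon$ for every $a$, and, pointwise for all letters $\beta,\beta'$,*

$$
h\le S_{ij}(0,0),\qquad S_{ij}(0,0)-S_{ij}(\beta,0)-e\ \le\ h\ \le\ S_{ij}(0,\beta')+e. \tag{6}
$$

*Proof.* The argument has four steps.

*Step 1 (Normalization).* Compress each block to the span of the ranges of the values of $B_l$, and discard empty blocks. This preserves (4) and (5).

Let $C_l$ maximize the determinant over the convex hull of the values of $B_l$. First-order optimality gives $\operatorname{tr}(C_l^{-1}B_l)\le k_l$. Also $\operatorname{tr}(A_lC_l)\le1/\varepsilon$, since every term of (4) is at most $1/\varepsilon$.

Put $N_l=\mathbb EB_l+C_l/m$. Replace $A_l$ by $N_l^{1/2}A_lN_l^{1/2}$ and $B_l$ by $N_l^{-1/2}B_lN_l^{-1/2}$. By (5), $m\le s^2$ and $k_l\le s$, so now

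$$
\mathbb EB_l\preceq I,\qquad \operatorname{tr}B_l\le mk_l\le s^3,\qquad \sum_l\operatorname{tr}A_l\le2/\varepsilon. \tag{7}
$$

*Step 2 (A block responds to few indices).* Fix a block $B=B_l$ of order $k$. Let $\chi_{i,\beta}=q\mathbf 1[b_i=\beta]-1$, and define $\chi'_{j,\beta'}$ from $b'$ in the same way. These variables have mean zero and modulus at most $q$. Call $i$ *heavy* for this block if

$$
\mathbb E_u\big|\,\mathbb E[\chi_{i,\beta}\,v^{\mathsf T}Bv\mid u]\,\big|>\tau \tag{8}
$$

for some letter $\beta$ and unit vector $v$. Heavy indices $j$ and heavy pairs $(i,j)$ are defined by putting $\chi'_{j,\beta'}$ and $\chi_{i,\beta}\chi'_{j,\beta'}$, respectively, in place of $\chi_{i,\beta}$.

Suppose that $N\ge1$ indices $i$ are heavy, with witnesses $\beta_i,v_i$. Choose signs $\sigma_i(u)$ that remove the absolute values in (8). Summing over heavy indices, set

$$
X=\sum_i\sigma_i(u)\chi_{i,\beta_i}v_iv_i^{\mathsf T},\qquad R=\sum_iv_iv_i^{\mathsf T}+\frac NkI.
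$$

Then $\mathbb E\operatorname{tr}(BX)>\tau N$ and $\operatorname{tr}R=2N$. The vectors $w_i=R^{-1/2}v_i$ satisfy $|w_i|^2\le k/N$ and $\sum w_iw_i^{\mathsf T}\preceq I$. Hence $\sum(w_iw_i^{\mathsf T})^2\preceq(k/N)I$.

Condition on $u$ and apply matrix Hoeffding to $R^{-1/2}XR^{-1/2}$. Except with probability $ke^{-L}$,

$$
X\preceq q\sqrt{8Lk/N}\;R.
$$

On the exceptional event, $\operatorname{tr}(BX)\le s^3qN$. By (7),

$$
\tau N<2q\sqrt{8LkN}+s^4qNe^{-L}\le2q\sqrt{8LkN}+\tau N/2.
$$

Thus $N\le Hk$. Likewise, at most $Hk$ indices $j$ are heavy.

*Step 3 (A block responds to few pairs).* Suppose that $N\ge1$ pairs are heavy, $N_i$ of them with first index $i$. Choose witnesses and signs as before. Summing over heavy pairs, set

$$
X=\sum_iX_i,\qquad X_i=\sum_j\sigma_{ij}(u)\,\chi_{i,\beta_{ij}}\chi'_{j,\beta'_{ij}}\,v_{ij}v_{ij}^{\mathsf T}.
$$

Again $\mathbb E\operatorname{tr}(BX)>\tau N$.

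Fix $u$. For each $i$ and each of the $q$ values of $b_i$, apply matrix Hoeffding to $\pm X_i$ as a function of $b'$. Except with probability $2sqke^{-L}$, the word $b'$ is such that $\|X_i\|\le q^2\sqrt{8LN_i}$ for all $i$ and all values of $b_i$.

Given such a word $b'$, the $X_i$ are independent and have mean zero. A second application gives $\lambda_{\max}(X)\le8Lq^2\sqrt N$, except with probability $ke^{-L}$. The total exceptional probability is at most $3s^2qe^{-L}$, and always $\operatorname{tr}(BX)\le s^3q^2N$. Since $\mathbb E\operatorname{tr}B\le k$,

$$
\tau N<8Lq^2k\sqrt N+\tau N/2.
$$

Thus $N\le H^2k^2$.

*Step 4 (Splitting at a good pair).* Discard a pair $(i,j)$ if, for some block, the pair is heavy or both of its indices are heavy. This discards at most $2H^2\sum k_l^2\le s^2/2$ pairs.

Let $\mathcal H_i$ be the set of blocks for which $i$ is heavy. Discard also all pairs with $\sum_{l\in\mathcal H_i}k_l^2\ge V$. Each such $i$ has $\sum_{l\in\mathcal H_i}\min\{k_l^2,V\}\ge V$. By Step 2 and (5), there are fewer than $s/2$ such indices. Some pair $(i,j)$ therefore remains.

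Write $S_{ij}=F+G$, where $F$ collects the blocks in $\mathcal H_i$ and $G$ the others. Both functions are nonnegative. Put $h=F(0,0)$, so that $\operatorname{rank}h\le\sum_{l\in\mathcal H_i}k_l^2<V$. We have

$$
\mathbb E[B_l\mid u,\,b_i=\beta,\,b'_j=\beta']=\mathbb E[(1+\chi_{i,\beta})(1+\chi'_{j,\beta'})B_l\mid u].
$$

For a block in $G$, neither $i$ nor $(i,j)$ is heavy. Its contribution to $G(\beta,0)-G(0,0)$ consists of four terms. By the spectral decomposition of $A_l$, each has mean modulus over $u$ at most $\tau\operatorname{tr}A_l$. So (7) gives

$$
\mathbb E_u|G(\beta,0)-G(0,0)|\le8\tau/\varepsilon.
$$

For a block in $F$, neither $j$ nor $(i,j)$ is heavy, so the same bound holds for $F(0,\beta')-F(0,0)$. Hence

$$
e=\sum_\beta|G(\beta,0)-G(0,0)|+\sum_{\beta'}|F(0,\beta')-F(0,0)|
$$

has mean at most $16q\tau/\varepsilon=\varepsilon$. Finally, $h\le S_{ij}(0,0)$ and

$$
S_{ij}(\beta,0)\ge G(\beta,0)\ge S_{ij}(0,0)-h-e,\qquad S_{ij}(0,\beta')\ge F(0,\beta')\ge h-e.
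$$

These are the inequalities (6). ∎

Step 1 follows the rescaling idea of [17]. The matrix $R$ in Step 2 is a regularized form of the normalization used in spectral sparsification [18].

### B. Lower bounds for SOS matrices

We now construct SOS matrices for which (6) forces $h$ to have large rank.

**Theorem 3 (Lower bound).** *There are absolute constants $0<c<1$ and $C\ge2$ with the following property. Let $0<\varepsilon\le c$, and suppose that one of the following holds:*

*(a) both $n$ and the radius of $\mathcal G$ are at most $c/\sqrt\varepsilon$, and $W=\big(c/(n\sqrt\varepsilon)\big)^n$;*

*(b) $\mathcal G$ is the arrow pattern, $n\ge\varepsilon^{-7}$, and $W=n^{c/\sqrt\varepsilon}$.*

*Put $\Gamma=(n\ln r/\varepsilon)^C$. Then every $\varepsilon$-accurate formulation satisfies*

$$
\sum_lk_l^2\ge\frac{r^2}\Gamma\qquad\text{or}\qquad\sum_lk_l\min\{k_l^2,W\}\ge\frac{rW}\Gamma. \tag{9}
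$$

*In particular, its size is at least $r\min\{r,\sqrt W\}/\Gamma$ and its work is at least $r\min\{r,W\}/\Gamma$.*

*Proof.* The last sentence follows from (9), because $\min\{k^2,W\}$ is at most both $k\sqrt W$ and $k^2$. Fix $\eta=1/100$ and $c_1=1/2000$. The constant $c$ is taken sufficiently small in terms of these.

*Step 1 (Reduction to a rank bound).* If $r<8n/\varepsilon$, the first alternative in (9) holds because the size is at least 1. Otherwise put $s=\lceil\varepsilon r/(8n)\rceil$, so that $s\le\varepsilon r/(4n)$.

In each case we construct SOS matrices $P_{a,i,j}$, points $x(u)$ in the unit ball, and vectors $y(b,b')$, using $q\le2n/\varepsilon$ letters. Let $\widetilde P_{a,i,j}\in\mathcal K$ be a perturbation of $P_{a,i,j}$ as in Definition 2. Put

$$
\Phi=y^{\mathsf T}P_{a,i,j}(x)y,\qquad S=y^{\mathsf T}\widetilde P_{a,i,j}(x)y.
$$

At the test points $x(u),y(b,b')$, Lemma 1 puts $S$ in the form (4), and

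$$
|S-\Phi|\le2\varepsilon\sum_k(\|p_{kk}\|+\bar p)\,y_k^2. \tag{10}
$$

We will check that $|S-\Phi|\le\eta$ and $S\le1/\varepsilon$. We will then show that (6), with $\mathbb E_ue\le\varepsilon$, forces $\operatorname{rank}h\ge\varepsilon W$. By Theorem 2, condition (5) must therefore fail for $V=\varepsilon W$. Since $s\ge\varepsilon r/(8n)$ and $H\le(n\ln r/\varepsilon)^{O(1)}$, this gives (9).

*Step 2 (Matrices for case (a)).* Let $M=\lfloor c_1/(n\sqrt\varepsilon)\rfloor$. By decreasing $c$, we may assume that $M$ exceeds any given absolute constant. Let $u$ be uniform in $\{1,\dots,M\}^n$, and put $x(u)=u/(M\sqrt n)$.

The parameter is $a=(\alpha,t)$, where $\alpha\in\{1,\dots,M\}^n$ and $t$ is an integer with $|t|\le2nM^2$. Define

$$
\xi(x)=\sqrt n\,\langle\alpha,x\rangle-t/M.
$$

Then $\|\xi^2\|\le5n^2M^2$, and

$$
\xi(x(u))=\frac{\langle\alpha,u\rangle-t}M\in\Xi:=\tfrac1M\mathbb Z\cap[-3nM,3nM].
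$$

A spanning tree of depth at most $c/\sqrt\varepsilon$ has at least $\varepsilon(r-1)\ge2s$ leaves, meaning vertices without children. Label $2s$ of them $1,\dots,s$ and $1',\dots,s'$. Let $o_0,\dots,o_d$ be the tree path from the parent of $i$ to the parent of $j'$, so $d\le2c/\sqrt\varepsilon$. Put $\delta_k=y_{o_k}-y_{o_{k-1}}$ for $1\le k\le d$. Define $P_{a,i,j}$ by the sum of squares

$$
\Phi=(y_{o_0}+y_i+\xi y_{j'})^2+(\xi y_i-y_{j'})^2+\frac1\eta\Big(\eta\xi y_{j'}+\sum_k\delta_k\Big)^2+\frac1\eta\sum_{k<k'}(\delta_k-\delta_{k'})^2.
$$

Expanding gives

$$
\Phi=y_{o_0}^2+(1+\xi^2)(y_i^2+y_{j'}^2)+2y_{o_0}y_i+2\xi y_{o_d}y_{j'}+\eta\xi^2y_{j'}^2+\frac d\eta\sum_k\delta_k^2,
$$

so $P_{a,i,j}$ has pattern $\mathcal G$.

The alphabet consists of the blank letter $0$ and one further letter $[\zeta]$ for each $\zeta\in\Xi$. Thus $q=6nM^2+2\le1/\varepsilon$. The vector $y(b,b')$ equals 1 on all vertices that are not leaves. For $1\le k\le s$, set

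$$
y_k=-\frac1{1+\zeta^2}\ \text{ if }b_k=[\zeta],\qquad y_{k'}=-\frac\zeta{1+\zeta^2}\ \text{ if }b'_k=[\zeta].
$$

All other entries are zero. At these test points every $\delta_k$ vanishes, and $\Phi\le6+4\xi^2$. By (10),

$$
|S-\Phi|\le4\varepsilon\,(3+15n^2M^2+2d^2/\eta)\le\eta.
$$

It follows that $S\le1/\varepsilon$.

Write $\xi=\xi(x(u))$ and $\varrho=1/(1+\xi^2)$. We use three choices of $(b_i,b'_j)$:

- for $(0,0)$, we have $\Phi=1$;
- for $([\xi],0)$, we have $\Phi=1-\varrho$;
- for $(0,[\xi])$, we have $\Phi\le\varrho+\eta$.

Hence (6) gives

$$
0\le h\le2,\qquad |h-\varrho|\le2\eta+e. \tag{11}
$$

*Step 3 (Rank in case (a)).* We test (11) against a function with no low frequencies:

$$
\psi(\zeta)=\int_1^3(1-|\theta-2|)\cos(\theta\zeta)\,d\theta=\cos(2\zeta)\Big(\frac{\sin(\zeta/2)}{\zeta/2}\Big)^2.
$$

We have $|\psi|\le1$ and $\int|\psi|\le2\pi$. Since $\int\cos(\theta\zeta)(1+\zeta^2)^{-1}d\zeta=\pi e^{-\theta}$, Jensen's inequality gives

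$$
\int\frac{\psi(\zeta)}{1+\zeta^2}\,d\zeta\ge\pi e^{-2}>0.42.
$$

For fixed $\alpha,u$ and varying $t$, the number $\xi$ runs through the points of $\frac1M\mathbb Z$ in an interval containing $[-M,M]$. The function $\psi$ is continuous and is $O(\zeta^{-2})$. So, for $M$ larger than an absolute constant, the Riemann sums satisfy

$$
\frac1M\sum_t\psi(\xi)\varrho\ge0.4,\qquad\frac1M\sum_t|\psi(\xi)|\le7.
$$

There are at most $5nM^2$ values of $t$. Taking $\alpha$ uniform and using (11),

$$
\frac1M\sum_t\mathbb E_{\alpha,u}[\psi(\xi)h]\ge0.4-14\eta-5nM\varepsilon\ge0.2. \tag{12}
$$

For $1\le\theta\le3$, the points $\theta k/(2\pi M)$ with $1\le k\le M$ are $1/(2\pi M)$-separated modulo 1. By the large sieve, the kernel $e^{\mathrm i\theta\alpha_1u_1/M}$ has $\|\cdot\|_{\rm op}\le\sqrt{8/M}$. Taking tensor products and averaging over $\theta$ shows that $\|\psi(\xi)\|_{\rm op}\le(8/M)^{n/2}$ for each fixed $t$.

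By (3), the left side of (12) is at most $10nM(8/M)^{n/2}\sqrt{\operatorname{rank}h}$. Therefore, for $c\le c_1/16$,

$$
\operatorname{rank}h\ge\frac{(M/8)^n}{(50nM)^2}\ge\varepsilon W.
$$

*Step 4 (Matrices for case (b)).* Put $\mu=\lfloor c_1/\varepsilon\rfloor\ge2$ and $g=\lfloor n/\mu\rfloor$. Since $n\ge\varepsilon^{-7}$, we have $g\ge16\mu^6$ and $g\ge\sqrt n$.

Use $\mu g$ of the variables, indexed as $x_{tk}$ with $t\le\mu$ and $k\le g$. Let $u$ be uniform in $\{1,\dots,g\}^\mu$, and set $x(u)_{tk}=\mathbf 1[k=u_t]/\sqrt\mu$. The other coordinates are zero. For $a\in\{0,1\}^{\mu\times g}$, define the vector

$$
\xi(x)=(\sqrt\mu\,a_{tk}x_{tk})_{t,k}.
$$

At $x(u)$ this is a 0/1 vector with $Z=\sum_ta_{t,u_t}$ ones.

Let $y_0$ correspond to the centre of the star. Choose $s$ single leaves and $s$ groups of $\mu g$ leaves, all disjoint. Let $z_j$ be the subvector of $y$ on group $j$. Define the arrow matrix $P_{a,i,j}$ by

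$$
\Phi=y_0^2+(1+|\xi|^2)(y_i^2+|z_j|^2)+2y_0(y_i+\langle\xi,z_j\rangle).
$$

It is SOS. Indeed, with $\hat\xi=(1,\xi)$ and $\hat y=(y_i,z_j)$, Lagrange's identity gives

$$
\Phi=(y_0+\langle\hat\xi,\hat y\rangle)^2+\sum_{k<k'}(\hat\xi_k\hat y_{k'}-\hat\xi_{k'}\hat y_k)^2.
$$

The alphabet consists of $0$ and the $\mu g$ positions within a group. Set $y_0=1$. Set $y_k=-1$ if $b_k\ne0$. If $b'_k\ne0$, let $z_k$ equal $-1/2$ in position $b'_k$. All other entries are zero.

We have $\|1+|\xi|^2\|\le\mu$, $\bar p\le(n+2)\mu/r$ and $|y|^2\le3s$. Thus (10) gives $|S-\Phi|\le12\varepsilon\mu\le\eta$. Also $\Phi\le1+\frac54(1+\mu)$, so $S\le1/\varepsilon$.

Two blank letters give $\Phi=1$. If $Z=0$, the letters $(\beta,0)$ with $\beta\neq0$ give $\Phi=0$. If $Z=1$ and $\beta'$ is the position of the nonzero entry of $\xi$, the letters $(0,\beta')$ give $\Phi=1/2$.

Let the entries of $a$ be independent Bernoulli variables of mean $1/\mu$. The events $Z=0$ and $Z=1$ each have probability at least $1/4$. Hence (6) gives

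$$
0\le h\le2,\qquad\mathbb E[h\mid Z=0]\ge0.95,\qquad\mathbb E[h\mid Z=1]\le0.55. \tag{13}
$$

*Step 5 (Rank in case (b)).* Put $\varphi(\theta)=(\mu\theta-1)/\sqrt{\mu-1}$ and

$$
f(\theta)=\mathbb E\Big[h\prod_{t=1}^\mu\big(1+\varphi(\theta)\varphi(a_{t,u_t})\big)\Big],\qquad0\le\theta\le1.
$$

The product is the likelihood ratio that changes the mean of each bit $a_{t,u_t}$ from $1/\mu$ to $\theta$. It depends only on $Z$, and $0\le f\le2$.

At $\theta_0=1/(10\mu)$, the event $Z=1$ has probability at least $0.09$, and the event $Z\ge2$ has probability at most $0.005$. By (13),

$$
f(0)-f(\theta_0)\ge0.09\cdot0.4-0.005\cdot1.05>0.03. \tag{14}
$$

The variables $\varphi(a_{tk})$ are orthonormal, so the kernel $\varphi(a_{t,u_t})$ has norm $g^{-1/2}$. Expand the product in $f$ over subsets of $\{1,\dots,\mu\}$, and use (3) and $|\varphi(\theta)|\le\sqrt\mu$. The subsets of cardinality $d$ contribute at most

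$$
2\sqrt{\operatorname{rank}h}\,(\mu^{3/2}g^{-1/2})^d\le2\sqrt{\operatorname{rank}h}\;2^{-d}g^{-d/4}
$$

in modulus. Let $D=\lfloor0.3\sqrt\mu\rfloor$. Keeping only $d\le D$ gives a polynomial of degree at most $D$ that is within

$$
\Delta=2\sqrt{\operatorname{rank}h}\;g^{-(D+1)/4}
$$

of $f$ on $[0,1]$.

Suppose that $\Delta\le0.005$. By (14), this polynomial has slope of modulus at least $0.2\mu$ somewhere. Markov's inequality bounds its slope by $2.01D^2<0.2\mu$, a contradiction. Therefore $\Delta>0.005$, and for small $c$,

$$
\operatorname{rank}h\ge400^{-2}g^{(D+1)/2}\ge400^{-2}n^{0.075\sqrt\mu}\ge\varepsilon W.\qquad∎
$$

Step 3 is a Fourier discrepancy argument, related to that of [19]. Step 5 adapts the lower bounds for set disjointness of Razborov [20] and Sherstov [21], with Markov's inequality used as in [22].

### C. Clique-based formulations

For comparison, we bound the cost of two known kinds of formulation. The first is the clique-based hierarchy of [3], applied on the sphere. The second applies Theorem 1 on a grid. The analysis uses standard ideas from the polynomial kernel method [23] and from net arguments.

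**Theorem 4 (Upper bounds).** *Let $0<\varepsilon\le1$.*

*(a) If $\mathcal G$ is chordal with cliques of at most $\omega$ vertices, there is an $\varepsilon$-accurate formulation with at most $r(C'\omega/\varepsilon)^{n/2}$ blocks of order at most $\omega$. Here $C'$ is an absolute constant.*

*(b) For the arrow pattern, there is an $\varepsilon$-accurate formulation with $r-1$ blocks of order at most $2(n+2)^{2\nu}$, where $\nu=2\lceil1/\sqrt{2\varepsilon}\rceil$.*

*Proof.* Homogenize, so that the entries become quadratic forms on the unit sphere of $\mathbb R^{n+1}$. Then $\|p\|$ is the maximum of $|p|$ on the sphere.

(a) Take a $\delta$-net of the sphere with $\delta^2=\varepsilon/(4\omega)$ and $(O(1)/\delta)^n$ points. Accept $P$ if there is $t\in\mathbb R^r$ such that, at each net point $z$,

$$
p_{kk}(z)\le t_k\ \text{ for all }k,\qquad P(z)\succeq\tfrac\varepsilon2\operatorname{diag}(t).
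$$

Theorem 1 expresses these conditions with the stated blocks. If $P$ is SOS, then $P+\varepsilon\operatorname{diag}(\|p_{kk}\|)$ is accepted with $t_k=2\|p_{kk}\|$.

Conversely, let $P$ be accepted. Then $t\ge0$. Every PSD matrix $X$ of order at most $\omega$ satisfies $X\preceq\omega\operatorname{diag}(X)$, so Theorem 1 gives $P(z)\preceq\omega\operatorname{diag}(t)$ on the net.

Fix $y$ and put $T=\sum t_ky_k^2$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of the form $z\mapsto y^{\mathsf T}P(z)y$. Its values on the net lie in $[\varepsilon T/2,\omega T]$, and they come within $\delta^2(\lambda_+-\lambda_-)$ of each extreme eigenvalue. Hence $\lambda_+-\lambda_-\le2\omega T$ and $\lambda_-\ge\varepsilon T/2-2\omega T\delta^2=0$. So $P$ is PSD.

(b) Accept $P$ if it agrees on the sphere with a sum of $2\times2$ SOS matrices of degree at most $4\nu$, one for each edge. Accepted matrices are PSD, and the Gram blocks have the stated order.

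Let $f$ be the polynomial of degree $\nu-1$ with

$$
f(\sin^2\theta)=\frac{\sin^2\nu\theta}{\nu^2\sin^2\theta},
$$

and put $g(t)=(1-f(t))/t$, which is also a polynomial. Since $\nu$ is even, $f(t)\le\cos^2(\nu\theta/2)$ at $t=\sin^2\theta$. Therefore

$$
1-f(t)\ge\tfrac14\sin^2\nu\theta\ge\frac{tf(t)}{2\varepsilon}.
$$

Thus $f\,(2g-f/\varepsilon)\ge0$ on $[0,1]$.

Let $P$ be an SOS arrow matrix with centre $0$. Ignore zero rows, and rescale so that $\|p_{jj}\|=1$ for each leaf $j$. With $t=p_{jj}$, $w=p_{0j}y_0$, and $f,g$ evaluated at $t$, we have

$$
(t+\varepsilon)y_j^2+2wy_j+(2g-tg^2)w^2=t(y_j+gw)^2+\varepsilon\Big(y_j+\frac{fw}\varepsilon\Big)^2+f\Big(2g-\frac f\varepsilon\Big)w^2. \tag{15}
$$

Both $t$ and $1-t$ are SOS quadratic forms on the sphere. By the Markov–Lukács theorem, $f(2g-f/\varepsilon)=\sigma_0+t(1-t)\sigma_1$, where $\sigma_0,\sigma_1$ are univariate SOS polynomials and each term has degree at most $2\nu-2$. So, on the sphere, (15) is an SOS matrix of degree at most $4\nu$ supported on the edge $\{0,j\}$.

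Subtracting the sum of (15) over $j$ from $y^{\mathsf T}Py+\varepsilon\sum_jy_j^2$ leaves

$$
\Big(p_{00}-\sum_j\big(2g(p_{jj})-p_{jj}\,g(p_{jj})^2\big)p_{0j}^2\Big)y_0^2.
$$

This is $y^{\mathsf T}Py$ evaluated at $y_j=-g(p_{jj})p_{0j}y_0$. It is therefore SOS of degree at most $4\nu$, and can be assigned to any edge. ∎

## IV. Application to matrix-valued SOS programs

The numerical test problem of [2] is

$$
\min_\lambda\ \lambda\quad\text{subject to}\quad P(x)+\lambda I\ \text{ is SOS}. \tag{16}
$$

Replace its constraint by membership in a formulation that contains $I$ and is not $\varepsilon$-accurate. Then, for some SOS matrix $P$, the computed value is at least $\varepsilon\bar p$, while the true value is at most zero. The following corollaries say how large a formulation must be to avoid this. Throughout, $c$ and $C$ are the constants of Theorem 3.

**Corollary 1 (The dense formulation can be nearly optimal).**

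*(i) For every $\gamma\in(0,1)$ there is $\varepsilon>0$ with the following property. For all large $r$ there is $n\le r^\gamma$ such that every $\varepsilon$-accurate formulation for the arrow pattern has size at least $r^{2-\gamma}$. For this $n$, the exact Gram formulation has size at most $r^{2+\gamma}$.*

*(ii) Let $\mathcal G$ have radius at most $4\log_2r$, and put $n=\lceil2\log_2r\rceil$ and $\varepsilon=(c/(2n))^2$. Then every $\varepsilon$-accurate formulation has size at least $r^2/(\ln r)^{O(1)}$. The exact Gram formulation has size $O(r^2\ln^2r)$.*

*Proof.* For (i), take $n=\lceil r^{\gamma/(2C)}\rceil$ and $\varepsilon=(c\gamma/(4C))^2$ in Theorem 3(b). For large $r$ we have $n\ge\varepsilon^{-7}$, $W\ge r^2$ and $\Gamma\le r^\gamma$. For (ii), Theorem 3(a) applies with $W=2^n\ge r^2$. ∎

Part (ii) includes complete binary trees. The obstruction thus persists when every clique has two vertices and every row has at most four nonzero entries.

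**Corollary 2 (The clique-based hierarchy is optimal up to a constant in the exponent).** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-7}$ and $n^{1/\sqrt\varepsilon}\le r\le e^n$, then the smallest $\varepsilon$-accurate formulation for the arrow pattern has size*

$$
r\,n^{\Theta(1/\sqrt\varepsilon)},
$$

*with absolute implied constants.*

*Proof.* The upper bound is Theorem 4(b). In Theorem 3(b), we have $\Gamma\le n^{3C}$ and $\min\{r,\sqrt W\}=n^{c/(2\sqrt\varepsilon)}$. For small $\varepsilon$, the size is therefore at least $r\,n^{c/(4\sqrt\varepsilon)}$. ∎

**Corollary 3 (Gridding has nearly optimal work).** *Fix $n$ and $\omega$, and let $\varepsilon$ be sufficiently small. Let $\mathcal G$ be chordal, with cliques of at most $\omega$ vertices, radius at most $c/\sqrt\varepsilon$, and $r\ge\varepsilon^{-n/2}$. Up to factors depending only on $n$ and $\omega$, the least work of an $\varepsilon$-accurate formulation lies between*

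$$
\frac{r\,\varepsilon^{-n/2+C}}{(\ln r)^C}\qquad\text{and}\qquad r\,\varepsilon^{-n/2}.
$$

*Proof.* Combine Theorems 3(a) and 4(a), noting that $r\ge W$. ∎

## V. Conclusion

For quadratic SOS matrices with patterns of small radius, we have bounded the trade-off between size and conservatism over all semidefinite formulations. In the ranges of Section IV, no formulation improves substantially on the better of the dense Gram matrix and clique-based decomposition. This separates the two problems studied in [2]. SOS *completion* on a chordal pattern has an exact formulation with one block per clique [2, Thm. 4], whereas the cone of sparse SOS matrices can require nearly quadratic size even to approximate.

Some restriction on the pattern is necessary. For a tridiagonal SOS matrix $P$, delete every $w$-th off-diagonal entry and average over the $w$ offsets. This writes $P+\operatorname{diag}(P)/(w-1)$ as a sum of SOS matrices on at most $w$ consecutive rows. So $O(r)$ blocks of order $O(n/\varepsilon)$ suffice for paths.

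Our bounds are worst-case statements with unoptimized constants. They do not cover methods that adapt the formulation to the objective. If the error is measured against the *largest* diagonal entry, they apply at error $\varepsilon/r$, and we do not know whether they hold at constant error. Finally, for fixed $n$, the exponent of $1/\varepsilon$ is determined up to an additive constant for the work. For the size, our bounds leave it between $n/4-C$ and $n/2$.
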